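# Nonstochastic Bandits and Experts with Arms That Choose Their Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When delays depend on the arm, an arm may be able to lengthen its own. We ask whether a learner can guarantee that no arm is ever played more often for reporting late. With full information, this costs only logarithmic factors in the regret, even if arms collude. With bandit feedback, the answer depends on collusion. We give an algorithm under which no single arm can gain from any adaptive stalling strategy. It needs no knowledge of the delays, and its regret against each arm $i$ is $\widetilde O(\sqrt{KT}+\sqrt{D_i})$, where $D_i$ is the total delay of that arm. In contrast, any algorithm that deters two colluding arms out of three has regret $\Omega(T^{2/3}/\ln T)$, even on instances where nothing is delayed. The exponent $2/3$ is tight.

## 1 INTRODUCTION

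Feedback about an action often reaches the learner through the party that benefits from the action. An advertising platform hears about a sale from the advertiser. A trader hears about an execution price from the broker. Advertisers and brokers want to be chosen again, and they can sit on a report. Van der Hoeven and Cesa-Bianchi (2022) introduced a nonstochastic model in which each arm has its own delays, all fixed by the environment. We study what happens when an arm can add to its delays.

There are $K$ arms and $T$ rounds, with $2\le K\le T$. An oblivious adversary fixes a *table* of losses $\ell_t(i)\in[0,1]$ and delays $d_t(i)\in\{0,1,\dots,\infty\}$. In round $t$ the learner plays an arm $i_t$. The *report* $(t,\ell_t(i))$ becomes available to arm $i$ at the end of round $t+d_t(i)$. In the full information setting, every arm gets a report for every round. In the bandit setting, only $i_t$ does. The learner sees only the reports that the arms deliver.

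A *prompt* arm delivers each report unchanged as soon as it is available. With prompt arms we obtain the full information and concealed bandit settings of Van der Hoeven and Cesa-Bianchi. A *strategic* arm may hold any report for as long as it likes. It may also raise the reported loss, up to $1$, but may not lower it. Its choices may depend on the whole table and on everything that has happened so far, including the learner's past coin tosses.

An algorithm *deters* a set $\mathcal C$ of arms if, for every table, every joint strategy of $\mathcal C$, and every round $t$,
$$
\Pr(i_t\in\mathcal C\text{ when only }\mathcal C\text{ is strategic})\le\Pr(i_t\in\mathcal C\text{ when all arms are prompt}).
$$
It is *stall-proof* if it deters every single arm, and *cartel-proof* if it deters every set. Under a stall-proof algorithm, promptness is an equilibrium whatever nonnegative value each arm places on being played in each round. We measure regret in this equilibrium:
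$$
\mathcal R_T(i)=\mathbb E\sum_{t=1}^T\big(\ell_t(i_t)-\ell_t(i)\big).
$$

Standard algorithms for delayed feedback are not stall-proof, because they charge nothing for a loss that has not arrived. If two arms always lose $1$, a silent arm is preferred to a prompt one.

The obvious repair is to count an outstanding report as a loss of $1$. This fails under bandit feedback. Run Exp3 with this repair and any learning rate $\eta>0$ on two arms. Let all delays and losses be zero, except that $\ell_2(1)=1$. If arm 1 has probability $p$ in round 2, its probability in every later round is
$$
\frac12-\frac p2\tanh\frac{\eta}{2p},
$$
which is strictly decreasing in $p$. Holding the first report for one round lowers $p$, so the arm gains in all rounds from the third on. By looking bad for a moment, it changes how it is sampled.

**Related Works.** For a common delay $d$, Cesa-Bianchi et al. (2019) prove a lower bound of order $\sqrt{KT}+\sqrt{dT\ln K}$. Thune et al. (2019) and Zimmert and Seldin (2020) treat varying delays and show how to skip rounds whose delay is excessive. György and Joulani (2021) compare the learner with a cheating algorithm that sees losses early, a device we also use.

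For arm-dependent delays, Van der Hoeven and Cesa-Bianchi (2022) add a correction for delay to each arm's loss. Up to an additive term in the largest backlog of any arm, this gives first-order bounds involving only the comparator's delays. Those bounds require full information or side information on the backlog. Their concealed bound, like that of Huang et al. (2023), depends on the delays of all the arms played. None of these works considers incentives.

Braverman et al. (2019) study arms that keep part of their reward. Freeman et al. (2020) and Komiyama et al. (2025) study experts that misreport forecasts, and our round-by-round incentive requirement follows the latter. Bandit algorithms that are monotone in an arm's rewards underlie truthful pay-per-click auctions (Babaioff et al., 2014, 2015).

The closest result is by Hu and Simchi-Levi (2026). They obtain a monotone adversarial bandit algorithm with regret $O(\sqrt{KT\ln K})$ from a randomized importance-weighted estimator and a modified Tsallis regularizer. We use ingredients of both kinds and claim no novelty for monotonicity without delays, where their bound is sharper. Stalling raises a further difficulty, visible in the example above: the harm that an arm does to itself is temporary, while its effect on the sampling lasts.

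**Contributions.** We measure the delays of arm $i$ by
$$
\mathcal D_T(i)=\min_{Q\subseteq[T]}\Big(|Q|+\sqrt{\textstyle\sum_{t\notin Q}d_t(i)}\Big).
$$

1. With full information, we give a cartel-proof algorithm with $\mathcal R_T(i)=\widetilde O(\sqrt T+\mathcal D_T(i))$ for all $i$ (Theorem 1).
2. With bandit feedback, we give an exactly stall-proof algorithm with $\mathcal R_T(i)=\widetilde O(\sqrt{KT}+\mathcal D_T(i))$ for all $i$ (Theorem 2). It knows only $K$ and $T$. For a common delay, the bound is optimal up to logarithms even among algorithms that ignore incentives.
3. With bandit feedback and three arms, cartel-proofness forces regret $\Omega(T^{2/3}/\ln T)$, which is tight up to the logarithm (Theorem 3). The $T^{2/3}$ bound of Babaioff et al. (2014) comes from computing payments in deterministic or universally truthful mechanisms. Ours involves no payments and covers all randomized algorithms.

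The main tool for Theorem 2 is a fine for lateness that is *persistent*. At every time, the damage that a deviation does to the arm's score dominates the root mean square of the damage it did earlier. Persistence lets the fine outweigh all the sampling noise that the deviation causes.

Section 2 describes the algorithm shared by both settings. Sections 3 and 4 treat full information and bandit feedback, and Section 5 lists open problems.

## 2 ALGORITHM

Time is divided into $n\le T$ epochs of equal length. Where needed, the table is extended past round $T$ with zero losses and delays. For a sufficiently large absolute constant $C$, set
$$
k=\lceil10\ln T\rceil,\qquad \Gamma=Ck^3,\qquad A=\frac{\sqrt n}{k^2},\qquad B=kA,\qquad \sigma_0=\Gamma B .
$$
If $\sqrt n<\Gamma$, uniform play satisfies Theorems 1 and 2. We therefore assume $\sqrt n\ge\Gamma$. Then $\sigma_0\le n$, $A\ge Ck$, $k\ge25$, and $2^k\ge T^6$.

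In epoch $s$, each arm $j$ has one *sample round*. Let $c_s(j)$ be the loss reported for that round. Let $H=\{1,4,16,\dots\}\cap[1,n]$, so that $|H|\le k-1$. The *lateness* $\tau_s(j)$ is the least $m\in H$ such that the report is delivered before epoch $s+m$ begins, or $\infty$ if there is no such $m$. For a prompt arm, we read $c_s(j)$ and $\tau_s(j)$ off the table whether or not the arm is played.

Each sample has a *weight* $w_s(j)\in[0,2A]$ and *audit variables* $\xi_s(j,m)\in[0,A]$ for $m\in H$. These are specified in Sections 3 and 4.

> **Algorithm 1 (Persistent fines).** At the start of epoch $b$, do the following for each arm $j$.
>
> 1. For $s<b$, book the value
> $$y_{s,b}(j)=\begin{cases}c_s(j)+\sqrt{\tau_s(j)/n}&\text{if }s+\tau_s(j)\le b,\\ 2&\text{otherwise.}\end{cases}$$
> 2. For $m\in H$, compute
> $$N_b(j,m)=\sum_{s\le b-m}\xi_s(j,m)\mathbb 1[\tau_s(j)\ge m],\qquad u_b(j,m)=\sqrt{1+\frac{N_b(j,m)}{\Gamma m}},$$
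> $$G_b(j,m)=1+\frac1n\sum_{r<b}\ln u_r(j,m).$$
> 3. Compute the scale, the fine, and the score:
> $$\sigma_b(j)=\sigma_0+\sum_{m\in H}\Gamma m\big(u_b(j,m)-1\big),\qquad P_b(j)=\sum_{m\in H}\Gamma m\big(u_b(j,m)G_b(j,m)-1\big),$$
> $$S_b(j)=\sum_{s<b}w_s(j)y_{s,b}(j)+50P_b(j).$$
> 4. Set $x_b(j)=S_b(j)-\lambda_b$ and $p_b(j)=f(x_b(j),\sigma_b(j))$, where
> $$f(x,\sigma)=\frac{\sigma_0}{Kx}+\Big(\frac\sigma x\Big)^k$$
> and $\lambda_b<\min_jS_b(j)$ is the unique value for which $p_b$ is a distribution.

The last step is an implicitly normalized forecaster (Audibert and Bubeck, 2009) in which $\sigma_b(j)$ acts as an inverse learning rate. The fine has the role of the corrections of Van der Hoeven and Cesa-Bianchi. We also use the definitions at $b=n+1$. The state $(S_b,\sigma_b)$ always lies in $\Omega=[0,n^2]^K\times[\sigma_0,n^2]^K$. This fact and the four lemmas below are proved in Appendix A.

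**Lemma 1.** *View $\lambda,x,p$ as functions of $(S,\sigma)\in\Omega$, and let $h(j)=-\partial_xf(x(j),\sigma(j))$.*

*(i) We have $\sigma(j)\le x(j)\le3n^2$ and $h(j)\le kp(j)/x(j)\le1$.*

*(ii) Along any smooth path, there are $\theta(j)\in[0,2]$ such that, with $\zeta(j)=\dot S(j)-\theta(j)\dot\sigma(j)$ and $\omega=h/\|h\|_1$,*
$$\dot\lambda=\langle\omega,\zeta\rangle,\qquad \dot p(j)=-h(j)\big(\zeta(j)-\dot\lambda\big).$$

*(iii) Adding a vector $z\ge0$ to $S$ lowers $p(j)$ by at most $h(j)z(j)$, where $h$ is evaluated at the starting point.*

*(iv) There is a function $\Phi$ on $\Omega$ with $\partial_{S(j)}\Phi=p(j)$ and $\partial_{\sigma(j)}\Phi\ge-2p(j)$, such that $\Phi(S,\sigma)-\Phi(0,\sigma_0\mathbf 1)\le S(i)+k\sigma_0$ for every $i$.*

For a nonnegative sequence $z$, write
$$[z]_b=\Big(\frac1n\sum_{r<b}z_r^2\Big)^{1/2}.$$
We call $z$ *persistent* if $[z]_b\le\sqrt k\,z_b$ for all $b\le n+1$.

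The effect of a stall could fade in two ways. The booked value drops when the report arrives, and the slope of the square root in $u_b$ drops when later reports are late. The term $\sqrt{\tau_s/n}$ compensates for the first, and the factor $G_b$ for the second.

**Lemma 2.** *Fix all weights and audit variables, and increase any of the values $c_s(i)$ and $\tau_s(i)$. The resulting changes $z_b$ of $S_b(i)$ and $\delta_b$ of $\sigma_b(i)$ satisfy $z_b\ge50\delta_b\ge0$, and $z$ is persistent.*

We now turn to the regret. A sample $(s,j)$ is *settled* if $s+\tau_s(j)\le n+1$. A settled sample is *short* if $\tau_s(j)\le B$ and *long* otherwise. Its *price* is
$$
\mu_s(j)=p_b(j)\min\Big\{1,\frac{\Gamma\tau_s(j)}{\sigma_b(j)}\Big\},\qquad\text{where } b=s+\tau_s(j)-1 .
$$
The cheating score $S_b^*$ is defined like $S_b$, except that each short sample from an epoch $s<b$ is booked at its final value $y_{s,n+1}$. Let $p_b^*$ be the distribution at $(S_b^*,\sigma_b)$.

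A run is *regular* if each of the sequences $w_\cdot(j)$ and $\xi_\cdot(j,m)$ sums to at most $2|I|+2B$ on every interval $I$ of epochs.

**Lemma 3.** *In a regular run, for every arm $i$ and all $\bar\ell_1,\dots,\bar\ell_n\in[0,1]^K$,*
$$
\begin{aligned}
\sum_{b=1}^n\langle p_b,\bar\ell_b\rangle\le{}&S_{n+1}(i)+k\sigma_0+\sum_{b,j}p_b^*(j)\big(\bar\ell_b(j)-w_b(j)c_b(j)\big)\\
&+8k\sum_{b,j}\frac{p_b(j)w_b(j)^2}{x_b(j)}+4\sum_{(s,j)\text{ settled}}\big(w_s(j)-\xi_s(j,\tau_s(j))\big)\mu_s(j).
\end{aligned}
$$

**Lemma 4.** *Fix $c$ and $\tau$, and suppose that all weights and audit variables have mean one. For $J\subseteq[n]$, let $Z=\sum_{s\notin J}\min\{\tau_s(i),n\}$. Then*
$$\mathbb E\,S_{n+1}(i)\le\sum_{s=1}^nc_s(i)+O\big(k^2|J|+k^3\sqrt Z\big).$$

## 3 FULL INFORMATION SETTING

Each round is an epoch, so $n=T$. All weights and audit variables equal $1$, and the learner draws $i_t\sim p_t$.

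**Theorem 1.** *This algorithm is cartel-proof, and for every arm $i$,*
$$\mathcal R_T(i)=O\big((\sqrt T+\mathcal D_T(i))\ln^3T\big).$$

*Proof.* Fix any realized deviation of a set $\mathcal C$. Move along the segment from the prompt state at time $t$ to the deviated state. By Lemma 2, the vector $\zeta$ of Lemma 1(ii) is nonnegative, and it vanishes outside $\mathcal C$. Hence $\dot\lambda\ge0$, and no arm outside $\mathcal C$ loses probability.

For the regret, apply Lemma 3 with $\bar\ell_t=c_t=\ell_t$. The run is regular, the first and last sums on the right vanish, and the remaining term is at most $8kT/\sigma_0$. A prompt arm has $\min\{\tau_t(i),T\}\le4(1+d_t(i))$. Lemma 4 with $J=Q$ completes the proof. ∎

## 4 BANDIT SETTING

With bandit feedback, a deviation changes which samples are taken. It therefore changes the later scores of every arm, and the argument of Section 3 no longer applies.

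### 4.1 A Single Strategic Arm

Epochs now have $K$ rounds, so $n=\lceil T/K\rceil$. The learner aims to play
$$
q_b=(1-\beta)p_b+\beta v_b,\qquad v_b(j)=\frac1K\Big(1+\frac{\bar S_b-S_b(j)}{2n^2}\Big),\qquad\beta=\frac{2k}A,
$$
where $\bar S_b$ is the average score. Note that $v_b(j)\ge1/(2K)$ and $\beta\le1/2$. The component $v_b$ turns an approximate incentive guarantee into an exact one, in the manner of Nissim et al. (2012).

At the start of epoch $b$, the learner draws the following independently:

- a uniformly random assignment of the arms to the $K$ rounds, which gives the sample rounds (compare Awerbuch and Kleinberg, 2008);
- audit variables $\xi_b(j,m)$, equal to $A$ with probability $1/A$ and to $0$ otherwise;
- variables $U_b(j)$, uniform on $[0,1]$.

The weights are
$$
w_b(j)=2a_b(j)\big(1-a_b(j)U_b(j)\big)_+,\qquad a_b(j)=\min\{A,\ 2x_b(j)/\sigma_0\}\ge2 .
$$
Given the past, $w_b(j)$ has mean $1$ and second moment $\frac43a_b(j)$. For fixed $U_b(j)$, it is a $2$-Lipschitz function of $a_b(j)$.

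In the sample round of $j$, the learner plays $j$ if $w_b(j)$ or some $\xi_b(j,m)$ is positive. This happens with probability
$$
g_b(j)\le\frac1{a_b(j)}+\frac{|H|}A\le\frac{\sigma_0}{2x_b(j)}+\frac kA\le Kq_b(j).
$$
Otherwise the learner draws an arm with probabilities proportional to $q_b-g_b/K$ and ignores its report.

Algorithm 1 can thus be run with bandit feedback. Given the earlier epochs, the arm played in each round of epoch $b$ has law exactly $q_b$, whatever the arms' strategies are.

**Theorem 2.** *This algorithm is stall-proof, and for every arm $i$,*
$$\mathcal R_T(i)=O\big((\sqrt{KT}+\mathcal D_T(i))\ln^3T\big).$$

Both claims rest on a comparison of two runs. Fix an epoch $b_0$, all sample rounds, and all audit variables. Consider two runs, one of them marked with primes, with the following properties:

- In each run, all values $c,\tau$ and all weights from epochs before $b_0$ are nonrandom.
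- These data differ between the runs only for arm $i$, and only in epochs before $b_0$.
- From epoch $b_0$ on, each run computes its own weights from the same variables $U_r$.

Let $z_b$ and $\delta_b$ be the values that $S_b'(i)-S_b(i)$ and $\sigma_b'(i)-\sigma_b(i)$ would take if the weights from $b_0$ on were equal in the two runs. These *direct effects* are nonrandom.

**Lemma 5.** *Suppose that $z_b\ge4\delta_b\ge0$ and $[z]_b\le\sqrt k\,z_b$ for all $b\le b_1$. Then for all $b\le b_1$,*
$$\mathbb E[p_b'(i)-p_b(i)]\le2^{-k}z_b\qquad\text{and}\qquad\mathbb E\,q_b'(i)\le\mathbb E\,q_b(i).$$

*Proof.* We have $\sigma_b'-\sigma_b=\delta_b\mathbf e_i$ and $S_b'-S_b=z_b\mathbf e_i+X_b$, where
$$
X_b(j)=\sum_{b_0\le r<b}\big(w_r'(j)-w_r(j)\big)y_{r,b}(j).
$$
For fixed $b$, this is a sum of martingale differences with nonrandom coefficients in $[0,2]$.

By Lemma 1(ii), $|x_r'(j)-x_r(j)|\le2(z_r+\|X_r\|_\infty)$. The Lipschitz property of the weights then gives
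$$|w_r'(j)-w_r(j)|\le\frac8{\sigma_0}\big(z_r+\|X_r\|_\infty\big).$$

For $k\ge2$, martingale differences $Y_r\in L^k$ satisfy $\|\sum_rY_r\|_{L^k}^2\le(k-1)\sum_r\|Y_r\|_{L^k}^2$ (Rio, 2009). Let $\nu_b$ be the $L^k$ norm of $\|X_b\|_\infty$. Since $K^{1/k}\le2$,
$$
\nu_b\le\alpha\big([z]_b+[\nu]_b\big),\qquad\alpha=\frac{32\sqrt{kn}}{\sigma_0}\le\frac1{16\sqrt k}.
$$
The quantity $[z]_b$ is nondecreasing in $b$, and $[\nu]_b$ involves only earlier epochs. Induction therefore gives $\nu_b\le2\alpha[z]_b$. By the hypothesis on $[z]_b$,
$$\nu_b\le z_b/8 .$$
If $z_b=0$, the two states agree and we are done. Assume $z_b>0$.

On the segment between the two states, $\zeta(i)-\zeta(j)\ge z_b/2-2\|X_b\|_\infty$ for all $j\ne i$. Lemma 1 gives $\dot p(i)=-h(i)\sum_{j\ne i}\omega(j)(\zeta(i)-\zeta(j))$ with $h(i)\le1$. Hence
$$
p_b'(i)-p_b(i)\le\Big(2\|X_b\|_\infty-\frac{z_b}2\Big)_+\le\frac{z_b}2\Big(\frac{4\|X_b\|_\infty}{z_b}\Big)^k .
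$$
Taking expectations proves the first claim.

Finally, $v_b$ is affine in $S_b$ and $\mathbb EX_b=0$, so $\mathbb E[v_b'(i)-v_b(i)]\le-z_b/(4Kn^2)$. The second claim follows because $\beta/(4Kn^2)\ge2^{-k}$. ∎

Appendix B uses Lemma 5 twice. First, it removes an adaptive deviation one epoch at a time. Second, it shows that the weight of an outstanding sample has at most a negligible positive correlation with its price. This controls the last sum in Lemma 3.

### 4.2 Colluding Arms

Theorem 2 cannot be extended to two arms with a common owner, even approximately.

**Theorem 3.** *Let $K=3$ and $T=2^M$. Suppose that a bandit algorithm has $\max_i\mathcal R_T(i)\le R$ on every table with zero delays. Suppose also that, on these tables, no pair of arms can raise its probability in any round by more than $1/(96M)$ by having one of its members never report. Then*
$$R\ge\frac{T^{2/3}}{28\log_2T}.$$
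*Conversely, for every $K$ there is a cartel-proof bandit algorithm with regret $O((K\ln K)^{1/3}T^{2/3})$ on tables with zero delays.*

The proof is in Appendix C. If neither arm 1 nor arm 2 can profit from a partnership with arm 3, then the choice between them is almost independent of the past losses of arm 3 whenever arm 3 is rarely played. We choose those losses so that arm 3 led until recently, which left few samples of arm 1. Doing so at every time scale bounds how much information the choice between arms 1 and 2 can use.

## 5 FUTURE WORK

Our bounds are not first-order, and we do not know whether stall-proofness is compatible with the small-loss bandit bound of Van der Hoeven and Cesa-Bianchi. We also do not know whether any of the factor $\ln^3T$ in Theorem 2 is a true cost of stall-proofness. Finally, Theorem 3 concerns cartels that may value rounds differently. A cartel that cares only about its total number of plays might be cheaper to deter.

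### References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *JACM*, 2015.
- M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.*, 2014.
- M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Multi-armed bandit problems with strategic arms. *COLT*, 2019.
- N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
- R. Freeman, D. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- A. György and P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. *ICML*, 2021.
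- D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. *AISTATS*, 2022. arXiv:2111.01589.
- H. Hu and D. Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.
- J. Huang, Y. Dai, and L. Huang. Banker online mirror descent: A universal approach for delayed online bandit learning. *ICML*, 2023.
- J. Komiyama, N. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
- K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
- T. Thune, N. Cesa-Bianchi, and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. *NeurIPS*, 2019.
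- J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## A DETAILS OF SECTION 2

We omit the arguments $j$ and $m$ when they are clear. The contribution of $m$ to the scale is
$$\varphi_m(N)=\Gamma m\Big(\sqrt{1+N/(\Gamma m)}-1\Big).$$
This function is increasing, concave and $\frac12$-Lipschitz. It vanishes at $0$ and is at most $\sqrt{\Gamma mN}$.

Since $N_b\le An$, we have $u_b\le n$. Since $u_b$ is nondecreasing in $b$, we have $1\le G_b\le1+\ln u_b\le k-1$. The inequality $u\ln u\le(u-1)(1+\ln u)$ then gives
$$
u_b\ln u_b\le(k-1)(u_b-1),\qquad P_b\le k(\sigma_b-\sigma_0).\tag{1}
$$
Hence $\sigma_b\le n+kAn/2\le n^2$ and $S_b\le4An+25k^2An\le n^2$, so the state lies in $\Omega$.

**Proof of Lemma 1.**

(i) The bound $p(j)\le1$ forces $x(j)\ge\sigma(j)$. Differentiation gives $h\le kp/x\le k/\sigma_0\le1$. If $x(j)>2\sigma(j)$, then $p(j)<1/(2K)+2^{-k}\le1/K$. So some arm has $x(j)\le2\sigma(j)$, and therefore every arm has $x(j)\le3n^2$.

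(ii) We claim that for all $x>0$ and $\sigma\in[\sigma_0,n^2]$,
$$0\le\partial_\sigma f\le-2\partial_xf.\tag{2}$$
If $x\le2\sigma$, then $\partial_\sigma f=k\sigma^{k-1}/x^k\le2k\sigma^k/x^{k+1}$. Otherwise $\partial_\sigma f\le kn^22^{2-k}/x^2\le\sigma_0/(Kx^2)$. This proves (2). Take $\theta=\partial_\sigma f/h$. The chain rule gives the formula for $\dot p$, and $\sum_j\dot p(j)=0$ gives the formula for $\dot\lambda$.

(iii) By (ii), $\lambda$ does not decrease, so $x(j)$ grows by at most $z(j)$. The claim follows because $f$ is convex and decreasing in $x$.

(iv) Let
$$
\Phi=\lambda+\sum_j\Big(\frac{\sigma_0}K\ln x(j)-\frac{\sigma(j)^k}{(k-1)x(j)^{k-1}}\Big).
$$
The derivative of this expression in $\lambda$ is $1-\sum_jp(j)=0$. Hence $\partial_{S(j)}\Phi=p(j)$, and by (2),
$$\partial_{\sigma(j)}\Phi=-\int_{x(j)}^\infty\partial_\sigma f(x,\sigma(j))\,dx\ge-2p(j).$$
By (i), $\Phi(S,\sigma)\le S(i)+\sigma_0\ln(3n^2)$. At $(0,\sigma_0\mathbf 1)$, every $x(j)$ equals $-\lambda\in[\sigma_0,2\sigma_0]$, so $\Phi\ge-3\sigma_0$ there. Finally, $3+\ln(3n^2)\le k$. ∎

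**Proof of Lemma 2.** Nonnegative nondecreasing sequences satisfy $[z]_b\le z_b$. By Minkowski's inequality, nonnegative combinations of persistent sequences are persistent. It therefore suffices to treat one booked value, and one added term in one counter, at a time.

*A booked value.* Let $(c,\tau)$ increase to $(c',\tau')$ for a sample from epoch $s$. The change $z_b$ of $y_{s,b}$ is zero before epoch $s+\tau$. It then equals a constant in $[0,2]$ until epoch $s+\tau'$. From that epoch on, it equals
$$c'-c+\sqrt{\tau'/n}-\sqrt{\tau/n}.$$
The sequence is thus nondecreasing up to $b$, unless $\tau<\tau'$ and $b\ge s+\tau'$. In that case $\tau'\ge4\tau$, so $z_b\ge\frac12\sqrt{\tau'/n}$ and
$$[z]_b\le2\sqrt{\tau'/n}+z_b\le5z_b\le\sqrt k\,z_b .$$

*A counter.* Adding a term gives $u_r'^2-u_r^2=\kappa\mathbb 1[r\ge r_0]$ for some $\kappa\ge0$ and some $r_0$. The change of $u_rG_r$ is $\alpha_r+\gamma_r$, where
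$$\alpha_r=G_r(u_r'-u_r),\qquad\gamma_r=u_r'(G_r'-G_r).$$
Since $\alpha_r\ge u_r'-u_r$ and $\gamma_r\ge0$, the fine grows at least as much as the scale. The sequence $\gamma$ is nondecreasing, so $[\gamma]_b\le\gamma_b$.

For $r\ge r_0$ we have
$$
(u_r'-u_r)^2=\kappa\,\frac{u_r'-u_r}{u_r'+u_r}\le\frac\kappa2\ln\frac{u_r'}{u_r}.
$$
For $b\ge r_0$ we also have $\kappa\le2u_b'(u_b'-u_b)$. Therefore
$$
[\alpha]_b^2\le G_b^2\,\frac\kappa2\,(G_b'-G_b)\le G_b\,\alpha_b\gamma_b\le\frac k4(\alpha_b+\gamma_b)^2 .
$$
It follows that $[\alpha+\gamma]_b\le(1+\sqrt k/2)(\alpha_b+\gamma_b)\le\sqrt k(\alpha_b+\gamma_b)$. For $b<r_0$, both sides vanish. ∎

**Proof of Lemma 3.** Write $y_s=y_{s,n+1}$, so that $c_s\le y_s\le2$. Note that $S_1^*=0$ and $S_{n+1}^*=S_{n+1}$. We pass from $(S_b^*,\sigma_b)$ to $(S_{b+1}^*,\sigma_{b+1})$ in three straight moves.

1. Add $w_b(j)y_b(j)$ to the score if $(b,j)$ is short, and add $2w_b(j)$ otherwise.
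2. Subtract $w_s(j)(2-y_s(j))$ for each long sample with $s+\tau_s(j)=b+1$.
3. Update the fines and scales.

The *points of epoch $b$* are $(S_b,\sigma_b)$ and all points on these moves. They lie in $\Omega$.

*Step 1: stability.* Let $s\le b$ and $L=\max\{b-s+1,B\}$. For each arm, regularity gives the following bounds over epochs $s,\dots,b$.

- The first moves add at most $8L$.
- The second moves subtract at most $8kL$. Indeed, for each lateness $m$ the samples concerned lie in an interval of at most $L$ epochs.
- The scale grows by at most $2kL$, and it never exceeds $\sigma_0+2kn$.
- By (1), the fine grows by at most $k\cdot2kL+\frac Ln\,k\cdot2kn=4k^2L$.
- In every epoch $r$, we have $0\le S_r-S_r^*\le8B$.

All points of these epochs are therefore within sup-distance $C_1k^2L$ of each other, where $C_1$ does not depend on $C$.

Suppose that $\vartheta:=\Gamma L/\sigma_b(j)\le1$. The distance is then at most $C_1\vartheta\sigma_b(j)/(Ck)$. For large $C$, we have $x(j)\ge\sigma(j)\ge\sigma_b(j)/2$ on every segment between these points. By Lemma 1(i) and (ii), on these segments the functions $\ln p(j)$, $\ln x(j)$ and $\ln\sigma(j)$ are $12k/\sigma_b(j)$-Lipschitz. Taking $C\ge24C_1$, we conclude that
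$$
\ln p(j),\ \ln x(j),\ \ln\sigma(j)\ \text{ vary by at most }\vartheta/2\text{ over the points of epochs }s,\dots,b.\tag{3}
$$
If $b-s+1\le B$, then $\vartheta\le1$ holds automatically, because $\sigma_0=\Gamma B$.

*Step 2: the potential.* Let $h_b^*$ be the value of $h$ at $(S_b^*,\sigma_b)$. Let $\bar p_b(j)$ be the largest value of $p(j)$ at a point of epoch $b$. We bound the change of $\Phi$ in each move using Lemma 1(iii), Lemma 1(iv), and (3).

If the first move adds the vector $z$, it raises $\Phi$ by at least
$$\langle p_b^*,z\rangle-\frac12\sum_jh_b^*(j)z(j)^2\ \ge\ \langle p_b^*,z\rangle-8k\sum_j\frac{p_b(j)w_b(j)^2}{x_b(j)}.$$
The second move lowers $\Phi$ by at most $\bar p_b(j)$ for each unit subtracted from arm $j$. In the third move, each fine grows at least as much as the corresponding scale, and $p\ge p_b/2$. So $\Phi$ grows by at least $24\langle p_b,\sigma_{b+1}-\sigma_b\rangle$.

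Summing over the epochs gives
$$
\begin{aligned}
\sum_{b,j}p_b^*(j)w_b(j)c_b(j)\le{}&S_{n+1}(i)+k\sigma_0+8k\sum_{b,j}\frac{p_b(j)w_b(j)^2}{x_b(j)}\\
&+2\sum_{(s,j)\text{ long}}w_s(j)\big(\bar p_{s+\tau_s(j)-1}(j)-p_s^*(j)\big)_+-24\sum_b\langle p_b,\sigma_{b+1}-\sigma_b\rangle .
\end{aligned}\tag{4}
$$
Lemma 1(iii) also bounds the drift:
$$
\sum_b\langle p_b-p_b^*,\bar\ell_b\rangle\le\sum_{b,j}\big(p_b^*(j)-p_b(j)\big)_+\le2\sum_{(s,j)\text{ short}}w_s(j)\sum_{s<r<s+\tau_s(j)}h_r^*(j).\tag{5}
$$

*Step 3: prices.* Fix a settled sample $(s,j)$. Write $\tau=\tau_s(j)$ and $b=s+\tau-1$.

If the sample is short, (3) gives $h_r^*\le4kp_b/\sigma_b$. Its term in (5) is then at most $8kw_s\tau p_b/\sigma_b\le w_s\mu_s$.

If it is long and $\vartheta=\Gamma\tau/\sigma_b\le1$, then (3) gives $\bar p_b-p_s^*\le\bar p_b\vartheta/2\le p_b\vartheta$. If it is long and $\vartheta>1$, we use $\bar p_b\le2p_b$. In both cases, its term in (4) is at most $4w_s\mu_s$.

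Between epochs $b$ and $b+1$, the counter $N(j,\tau)$ grows by $\xi=\xi_s(j,\tau)$. Since $u_{b+1}\le1+\sigma_{b+1}/(\Gamma\tau)\le1+2\sigma_b/(\Gamma\tau)$, this raises the scale by
$$
\frac\xi{u_b+u_{b+1}}\ge\frac\xi6\min\Big\{1,\frac{\Gamma\tau}{\sigma_b}\Big\}.
$$
Distinct samples correspond to distinct triples $(b,j,\tau)$. So the last term of (4) is at most $-4\sum_{\text{settled}}\xi_s(j,\tau_s(j))\mu_s(j)$. Adding (4) and (5) proves the lemma. ∎

**Proof of Lemma 4.** By Cauchy–Schwarz, the terms $\sqrt{\tau_s/n}$ of the settled samples sum to at most $|J|+\sqrt Z$.

An unsettled sample is booked at $2$ and has $\min\{\tau_s,n\}\ge n+1-s$. So there are at most $|J|+\sqrt{2Z}$ unsettled samples.

Let $Z_m$ be the number of $s\notin J$ with $\tau_s\ge m$. Then $\mathbb EN_{n+1}(i,m)\le|J|+Z_m$ and $\sum_{m\in H}mZ_m\le\frac43Z$. By (1), Jensen's inequality, and the subadditivity of $\varphi_m$,
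$$
\mathbb EP_{n+1}(i)\le k\sum_{m\in H}\Big(\frac{|J|}2+\sqrt{\Gamma mZ_m}\Big)\le k^2|J|+k\sqrt{\tfrac43k\Gamma Z}.
$$
Adding the three contributions completes the proof. ∎

## B DETAILS OF SECTION 4.1

**Proof of Theorem 2: stall-proofness.** Fix a strategy $\pi$ of arm $i$. By conditioning on its private coins, we may assume it is deterministic. Let $\pi_l$ follow $\pi$ until the end of epoch $l$. In every later round, $\pi_l$ delivers all its available reports unchanged. Thus $\pi_0$ is prompt and $\pi_n$ acts as $\pi$. It suffices to show that passing from $\pi_{l-1}$ to $\pi_l$ does not increase $\mathbb E\,q_b(i)$ for any $b$.

Run both strategies with the same coins. Condition on all coins of epochs $1,\dots,l$, and on all sample rounds and audit variables. The strategies agree until the end of epoch $l-1$, so the weights and plays of epochs $1,\dots,l$ agree.

In each run, the conditioning determines when, and with what value, every report from these epochs is delivered. Reports from later epochs are prompt in both runs. A sample whose weight and audit variables all vanish has no effect, and we give it its prompt data in both runs.

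A report is treated differently only if it is undelivered when epoch $l$ begins and is available by the end of that epoch. Under $\pi_{l-1}$, such a report is delivered unchanged during epoch $l$. Under $\pi_l$, it is delivered in epoch $l$ or later, with a value at least as large. Hence $c_s(i)$ and $\tau_s(i)$ can only increase.

Lemma 2 now verifies the hypotheses of Lemma 5 with $b_0=l+1$. The second conclusion of Lemma 5 is the required inequality. ∎

**Proof of Theorem 2: regret.** Let $\bar\ell_b$ be the average loss vector of epoch $b$. Then
$$
\frac{\mathcal R_T(i)}K\le\beta n+\mathbb E\sum_b\langle p_b,\bar\ell_b\rangle-\sum_b\bar\ell_b(i),\qquad\beta n=2k^3\sqrt n.\tag{6}
$$

A variable $W\in[0,2A]$ with conditional mean $1$ satisfies $\mathbb E[e^{W/(2A)}\mid\text{past}]\le e^{1/A}$. By Markov's inequality, each regularity constraint fails with probability at most $e^{-k}$. So the run is irregular with probability at most $Kkn^2e^{-k}\le T^{-6}$.

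In any run, the left side of Lemma 3 exceeds the right side by at most $n+2An+4KAn\le7T^3$. Lemma 3 therefore holds in expectation up to an additive $1$. We bound its terms in turn.

*The first sum.* The vector $p_b^*$ is determined by the table and the coins of earlier epochs. Given those coins, $w_b(j)$ and $c_b(j)$ are independent, with means $1$ and $\bar\ell_b(j)$. So this sum has mean zero.

*The second sum.* The conditional second moment of $w_b(j)$ is at most $8x_b(j)/(3\sigma_0)$. This term therefore contributes at most $22kn/\sigma_0\le\sqrt n$.

*The third sum.* Condition on the sample rounds, which fixes $c$ and $\tau$. Take a settled sample $(s,j)$ and let $b=s+\tau_s(j)-1$. The variable $\xi_s(j,\tau_s(j))$ first enters the state in epoch $b+1$, so it is independent of $\mu_s(j)$. Hence
$$\mathbb E\big[\xi_s(j,\tau_s(j))\,\mu_s(j)\big]=\mathbb E\,\mu_s(j).$$

Next, condition also on all audit variables, and on all $U_r(j')$ with $r\le s$ other than $U_s(j)$. This fixes $\sigma_b(j)$, and $w_s(j)$ still has mean $1$. Let $\psi(w)$ be the conditional mean of $p_b(j)$ given $w_s(j)=w$.

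If $b=s$, then $\psi$ is constant. Otherwise the sample is booked at $2$ in epochs $s+1,\dots,b$. Raising its weight by $\Delta$ then has direct effects $z_r=2\Delta\,\mathbb 1[r>s]$ and $\delta_r=0$ for $r\le b$. By Lemma 5 with $b_0=s+1$ and $b_1=b$, the function $\psi(w)-2^{1-k}w$ is nonincreasing.

A nonincreasing function of a random variable has nonpositive covariance with that variable. Therefore
$$
\mathbb E\big[(w_s(j)-1)\mu_s(j)\big]\le2^{1-k}\,\mathbb E\,w_s(j)^2\le2^{2-k}A .
$$
The third sum thus contributes at most $16KnA\,2^{-k}\le1$.

*The comparator.* Fix $Q\subseteq[T]$, and let $J$ be the set of epochs in which the sample round of $i$ lies in $Q$. A prompt report with delay $d$ has $\min\{\tau,n\}\le4(1+d/K)$. Each round is a sample round of $i$ with probability $1/K$, so
$$
\mathbb E|J|=\frac{|Q|}K,\qquad\mathbb EZ\le4n+\frac4{K^2}\sum_{t\notin Q}d_t(i).
$$
Apply Lemma 4 conditionally on the sample rounds, and then Jensen's inequality. This gives
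$$
\mathbb E\,S_{n+1}(i)\le\sum_b\bar\ell_b(i)+O\Big(k^3\big(\sqrt n+\mathcal D_T(i)/K\big)\Big).
$$

Substitute these bounds into (6). The theorem follows from $k\sigma_0=Ck^3\sqrt n$ and $K\sqrt n\le\sqrt{2KT}$. ∎

## C DETAILS OF SECTION 4.2

**Proof of Theorem 3: lower bound.** We may assume $0<R\le T/16$. Set $\varepsilon=4R/T\le1/4$ and $\gamma=1/(96M)$. By averaging, both hypotheses extend to random tables.

For $c\in\{0,\dots,T\}$, define *environment $c$* as follows. Arm 2 always loses $1/2$. Arm 1 has independent Bernoulli losses, with mean $1/2-\varepsilon$ in rounds $t\le c$ and mean $1/2+\varepsilon$ afterwards.

Let $\phi_t(c)$ be the probability that $i_t=1$ in environment $c$ when arm 3 never reports. This does not depend on the losses of arm 3. Now give arm 3 any loss sequence, and let $\Pr$ refer to prompt play in environment $c$. The hypothesis for the pairs $\{2,3\}$ and $\{1,3\}$ gives, respectively, the two inequalities
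$$
\Pr(i_t=1)-\gamma\ \le\ \phi_t(c)\ \le\ \Pr(i_t=1)+\Pr(i_t=3)+\gamma.\tag{7}
$$

*Step 1: the algorithm must respond to the bias.* Let arm 3 always lose $1$. In environment $T$, the expected number of rounds with $i_t\ne1$ is at most $R/\varepsilon=T/4$. In environment $0$, the same bound holds for rounds with $i_t\ne2$. By (7),
$$
\sum_{t=1}^T\big(\phi_t(T)-\phi_t(0)\big)\ge\frac T2-2\gamma T.\tag{8}
$$

*Step 2: time scales.* We have $\phi_t(T)=\phi_t(t-1)$. Pass from $t-1$ to $0$ by clearing binary digits, starting from the lowest. The left side of (8) telescopes into $\sum_L\Delta_L$ over $L\in\{1,2,4,\dots,T/2\}$, where
$$
\Delta_L=\sum_c\ \sum_{t=c+1}^{c+L}\big(\phi_t(c)-\phi_t(c-L)\big)
$$
and $c$ ranges over the $T/(2L)$ odd multiples of $L$ below $T$.

Environments $c$ and $c-L$ differ only in the losses of arm 1 during rounds $c-L+1,\dots,c$. Each play of arm 1 in these rounds contributes at most $16\varepsilon^2$ to the Kullback–Leibler divergence between the laws of the learner's history. Suppose there are $n_c$ such plays in expectation in environment $c$. Then the chain rule and Pinsker's inequality bound the total variation distance by $3\varepsilon\sqrt{n_c}$.

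*Step 3: short scales.* Let $L<32MR$. Apply the last bound to the runs in which arm 3 is silent, using $n_c\le L$. This gives
$$\Delta_L\le\tfrac32\varepsilon T\sqrt L\le9\varepsilon T\sqrt{MR}.$$

*Step 4: long scales.* Let $L\ge32MR$, and set $\delta=L/(16MT)$. For each $c$, let arm 3 lose $1/2-\varepsilon-\delta$ up to round $c$ and $1$ afterwards. Use this same sequence in environments $c$ and $c-L$, with all arms prompt. Let $\Pr_c$ and $n_c$ refer to the first of these two runs. By (7),
$$
\phi_t(c)-\phi_t(c-L)\le{\Pr}_c(i_t=3)+3\varepsilon\sqrt{n_c}+2\gamma.
$$

Relative to arm 2, a play of arm 3 after round $c$ costs $1/2$, and no play gains more than $\varepsilon+\delta$ in expectation. The regret bound against arm 2 therefore gives
$$\sum_{t>c}{\Pr}_c(i_t=3)\le2R+2(\varepsilon+\delta)T=10R+2\delta T .$$

Up to round $c$, the law $\Pr_c$ agrees with the stationary instance whose mean losses are $(\frac12-\varepsilon,\ \frac12,\ \frac12-\varepsilon-\delta)$. This instance does not depend on $c$. Arm 3 is its best arm, and each play of arm 1 costs $\delta$. The windows counted by the $n_c$ are disjoint, so $\sum_cn_c\le R/\delta$.

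By Cauchy–Schwarz,
$$
\Delta_L\le\frac T{2L}(10R+2\delta T)+3\varepsilon L\sqrt{\frac T{2L}\cdot\frac R\delta}+\gamma T\le\frac{7T}{32M}+9\varepsilon T\sqrt{MR}+\gamma T .
$$

*Step 5: conclusion.* Sum over the $M$ scales, compare with (8), and divide by $T$:
$$
\frac12\le\frac7{32}+(M+2)\gamma+9\varepsilon M\sqrt{MR}\le\frac14+\frac{36(MR)^{3/2}}T .
$$
Thus $MR\ge(T/144)^{2/3}\ge T^{2/3}/28$. ∎

**Proof of Theorem 3: upper bound.** We separate exploration from exploitation, as in Babaioff et al. (2014). In each round, with probability $\varepsilon$, explore a uniformly random arm. Otherwise, draw an arm from exponential weights with rate $\eta$. The score of an arm is $K/\varepsilon$ times the sum of the losses it reported for its exploration rounds, with each outstanding report counted as $1$.

Fix the exploration rounds and the arms explored in them. Any deviation by a set $\mathcal C$ can only raise the scores of its members, and it leaves all other scores unchanged. So the probability of $\mathcal C$ cannot increase, and the algorithm is cartel-proof.

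With zero delays and prompt arms, the loss estimates are unbiased and have second moment at most $K/\varepsilon$. The standard analysis of exponential weights bounds the regret by
$$\varepsilon T+\frac{\ln K}\eta+\frac{\eta KT}\varepsilon .$$
Choosing $\varepsilon=\min\{1,(K\ln K/T)^{1/3}\}$ and $\eta=\sqrt{\varepsilon\ln K/(KT)}$ gives the claim. When $\varepsilon=1$, the trivial bound $T$ suffices. ∎
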